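\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\hloss}{\widehat{\ell}}
\newcommand{\mas}{\mathtt{mas}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Minimax Regret for Nonstochastic Bandits\\ with Graph-Structured Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning with $K$ actions over $T$ rounds, where a nonoblivious adversary picks the losses and a time-varying graph specifies which of them are revealed. Suppose that every graph has independence number at most $\alpha$, and let $L=\ln(eK/\alpha)$ and $S=\min\{L,\frac12\ln\frac{T}{\alpha L}\}$. As $K/\alpha$ and $T/(\alpha L)$ grow, we show that the minimax regret is $(1+o(1))\sqrt{\alpha TL/2}$ for undirected graphs and $(1+o(1))\sqrt{\alpha TLS/2}$ for directed graphs, whether or not the graphs are disclosed in advance. When the bound on the independence number changes between rounds, we determine the minimax regret for every sequence of bounds, up to a universal factor and an additive $\Ocal(K)$. The answer depends on the order of the sequence.
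\end{abstract}

\section{Introduction}

A player who repeatedly selects one of $K$ actions can compete with the best fixed action, at a cost that depends on how much of each loss vector is revealed. If all losses are revealed, the optimal regret after $T$ rounds is asymptotically $\sqrt{(T/2)\ln K}$~\cite{CB97}. If only the incurred loss is revealed, it has order $\sqrt{KT}$~\cite{AB09,ACFS02}. Feedback graphs, introduced by Mannor and Shamir~\cite{MS11}, describe the cases in between. In round $t$ the player sees the losses of the chosen action and of its out-neighbors in a graph $G_t$.

Alon, Cesa-Bianchi, Gentile, Mannor, Mansour and Shamir~\cite{Alon} showed that the independence numbers $\alpha(G_t)$ govern this problem up to logarithmic factors. When $\alpha(G_t)\le\alpha$, their regret bounds are $\sqrt{2\alpha T\ln K}$ for undirected graphs and of order $\ln K\sqrt{\alpha T\ln(KT)}$ for directed graphs. Their lower bound has order $\sqrt{\alpha T}$.

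Both upper bounds have since been improved. For undirected graphs, Eldowa et al.~\cite{EECC23} obtained $2\sqrt{e\alpha T(2+\ln(K/\alpha))}$, and Chen, He and Zhang~\cite{CHZ23} showed that this order is attained on disjoint cliques. For directed graphs, the order was reduced to $\sqrt{\alpha T\ln K\ln(KT)}$ in~\cite{KNVM14} and, for a fixed graph, to $\sqrt{\alpha T\ln^3K}$ in~\cite{ZL19} and $\sqrt{\alpha T}\ln K$ in~\cite{DWZ23}. Short horizons on a fixed graph are treated, up to logarithmic factors, in~\cite{KC23}. These results do not identify the leading constant. Moreover, those that allow changing independence numbers use only their average. We address both points.

\paragraph{The exact leading term.}
Let
\begin{equation}\label{e:LS}
L=\ln\frac{eK}{\alpha}\qquad\text{and}\qquad S=\min\Bigl\{L,\ \frac12\ln\frac{T}{\alpha L}\Bigr\}.
\end{equation}
We prove that the minimax regret is
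\[
(1+o(1))\sqrt{\frac{\alpha TL}{2}}\quad\text{(undirected graphs)},\qquad
(1+o(1))\sqrt{\frac{\alpha TLS}{2}}\quad\text{(directed graphs)},
\]
whenever $K/\alpha\to\infty$ and $T/(\alpha L)\to\infty$. The second condition says only that $\sqrt{\alpha TL}=o(T)$, so the horizon may be much smaller than $K$. For $T\ge K^2\ln K$, the directed value is $(1+o(1))\sqrt{\alpha T/2}\,\ln(K/\alpha)$.

\paragraph{Every sequence of independence numbers.}
Suppose instead that $\alpha(G_t)\le\alpha_t$ for a known sequence, and let $L_t=\ln(eK/\alpha_t)$. We give an explicit convex program whose value is the minimax regret, up to a universal factor and an additive $\Ocal(K)$. For nondecreasing $\alpha_t$, this value is $\sqrt{\sum_t\alpha_tL_t}$ for undirected graphs and $\sqrt{\sum_t\alpha_tL_t^2}$ for directed graphs. Reordering the sequence can increase the regret by a factor of order $\sqrt{\ln\ln K}$, and by no more. Eldowa et al.~\cite[Section~4]{EECC23} asked whether their algorithm can be tuned to achieve $\Ocal(\sqrt{\sum_t\alpha_tL_t})$ on all sequences. We show that no algorithm achieves this, even against an oblivious adversary.

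\medskip
Our upper bounds use follow-the-regularized-leader with a sum of regularizers, a device used for instance in~\cite{BCL18}. One summand is the square-root potential of INF~\cite{AB09}. Centering loss estimates at $1/2$ to gain a factor of two is an idea of Zimmert and Lattimore~\cite{ZL19}. Our center varies with the observation probability, so that the gain also holds for rarely observed actions. The constant $1/2$ under the square root appears earlier in a Bayesian bound for Thompson sampling with graph feedback, due to Liu, Zheng and Shroff~\cite{LZS18}.

Our lower bounds compare a mixture of environments with a null environment, as in~\cite{CHZ23}. In addition, the adversary charges each action a price for the information it reveals. This may be read as a converse to the information-ratio argument of Russo and Van Roy~\cite{RVR16}.

\paragraph{Paper Organization:}
Section~\ref{s:prel} fixes the protocol and defines the convex program. Section~\ref{s:un} presents an algorithm that sees each graph only after acting. Section~\ref{s:in} gives matching lower bounds for players who see the graphs beforehand. Section~\ref{s:conc} lists what remains open. The proofs are in the appendices, grouped by section.

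\section{Learning protocol, notation, and preliminaries}\label{s:prel}

We use the protocol of~\cite{Alon}. The action set is $V=\{1,\dots,K\}$, with $K\ge2$. In round $t$ the adversary chooses losses $\ell_{i,t}\in[0,1]$ and a directed graph $G_t$ on $V$, both as functions of the earlier actions $I_1,\dots,I_{t-1}$. We write $i\to j$ if $i=j$ or $(i,j)$ is an arc of the current graph. The player picks $I_t$ and observes $\ell_{j,t}$ whenever $I_t\to j$. The graph is disclosed before this choice in the \emph{informed} setting, and after it in the \emph{uninformed} setting. The regret is
\[
\Reg_T=\max_{k\in V}\E\Bigl[\sum_{t=1}^T(\ell_{I_t,t}-\ell_{k,t})\Bigr].
\]
The adversary is \emph{oblivious} if it ignores the earlier actions. In the \emph{symmetric} case all graphs are undirected, and in the \emph{directed} case they are arbitrary.

The independence number $\alpha(G)$ is the largest size of a vertex set spanning no arc. The largest size of a vertex set spanning no directed cycle is denoted by $\mas(G)$. For undirected graphs the two coincide. The letters $c,C$ and the notation $\Ocal$ refer to universal positive constants.

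Given integers $\alpha_1,\dots,\alpha_T\in[1,K]$ known to the player, let $R^*$ be the minimax regret under the constraints $\alpha(G_t)\le\alpha_t$. Our statements about $R^*$ hold in both the informed and the uninformed setting. Put
\[
L_t=\ln\frac{eK}{\alpha_t},\qquad j_t=\lceil\log_2L_t\rceil,\qquad
v_t=\begin{cases}\alpha_tL_t&\text{in the symmetric case,}\\ \alpha_tL_t^2&\text{in the directed case.}\end{cases}
\]
We call $j_t$ the \emph{class} of round $t$. There are at most $2+\log_2\ln(eK)$ classes. A \emph{path} is a nonincreasing sequence $J_1\ge\dots\ge J_T$ of classes. Define
\begin{equation}\label{e:Lambda}
\Lambda=\min\sqrt{\sum_{t=1}^T\frac{v_t}{\Pr(J_t=j_t)}}~,
\end{equation}
where the minimum is over all distributions on paths. Only the marginals of the path matter, and they are constrained only to be stochastically nonincreasing. Thus $\Lambda^2$ is the value of a convex program with one variable for each pair of a round and a class.

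\begin{fact}\label{f:Lambda}
We have
\[
\sqrt{\sum_tv_t}\ \le\ \Lambda\ \le\ \sum_j\sqrt{\sum_{t:\,j_t=j}v_t}~.
\]
The left inequality is an equality if $\alpha_t$ is nondecreasing. The right inequality is an equality if $\alpha_t$ is nonincreasing.
\end{fact}

\section{The uninformed setting}\label{s:un}

Our algorithm, INF-SET, is shown in Figure~\ref{a:alg}. Its potentials are built from the concave functions
\[
\varphi_\beta(x)=\int_0^x\ln\Bigl(1+\frac1{\beta u}\Bigr)du\quad(\beta>0)\qquad\text{and}\qquad\rho(x)=\sqrt{x/K}.
\]
The first is the Bose--Einstein entropy. It behaves like the Shannon entropy below $1/\beta$ and flattens above, which turns $\ln K$ into $\ln(K/\beta)$. The second stabilizes the actions that are observed with probability below $1/K$. The loss estimates are centered using
\[
b(\lambda)=\frac1\lambda\ln\frac{\lambda}{1-e^{-\lambda}}\qquad(\lambda>0).
\]
We call the parameters \emph{admissible} if $f_1\ge\dots\ge f_T$ pointwise and, for every $t$, the difference $f_t-(\varphi_{\beta_t}+8\rho)/\eta_t$ is a finite nonnegative combination of $\rho$ and functions $\varphi_\beta$.

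\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Parameters:} potentials $f_t$ and numbers $\eta_t,\beta_t>0$, for $t=1,\dots,T$.\\
\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Let $p_t$ maximize $\sum_{i\in V}\bigl(f_t(p_i)-p_i\sum_{s<t}\hloss_{i,s}\bigr)$ over distributions $p$ on $V$.
\item Draw $I_t$ from $p_t$. Then observe $G_t$ and the losses revealed by $I_t$.
\item If $\eta_t\max\{1,\beta_t\}>1/4$, \emph{skip} the round by setting $\hloss_{i,t}=1/2$ for all $i$. Otherwise set
\[
q_{i,t}=\sum_{j:\,j\to i}p_{j,t},\qquad b_{i,t}=b\Bigl(\frac{\eta_t}{q_{i,t}}\Bigr),\qquad
\hloss_{i,t}=b_{i,t}+\frac{\ell_{i,t}-b_{i,t}}{q_{i,t}}\,\Ind{I_t\to i}.
\]
\end{enumerate}
\end{minipage}}
\caption{The INF-SET algorithm (for the uninformed setting).}\label{a:alg}
\end{figure}

For directed graphs the analysis needs the following inequality. It takes the place of~\cite[Lemma~16]{Alon}, which loses a factor of two in the leading term.

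\begin{lemma}\label{l:graph}
Let $G$ be a directed graph with independence number $\alpha$, let $p$ be a positive distribution on its vertices, and let $q_i=\sum_{j:\,j\to i}p_j$. If $h:(0,\infty)\to[0,\infty)$ is differentiable, convex and nonincreasing, then
\[
\sum_ip_i\,h(q_i)\le\alpha\int_0^{1/\alpha}h(u)\,du.
\]
\end{lemma}

Both of our upper bounds follow from the next lemma, proved in Appendix~\ref{ap:main}.

\begin{lemma}\label{l:main}
With admissible parameters, INF-SET satisfies
\[
\Reg_T\le Kf_1(1/K)+\sum_{t\text{ skipped}}1+\sum_{t\text{ not skipped}}\Bigl(\frac{\eta_t(1+\eta_t)}8\,\E[\Gamma_t]+5\beta_t\eta_t\Bigr),
\]
where
\[
\Gamma_t=\min\Bigl\{\mas(G_t),\ \ \alpha(G_t)\ln\Bigl(1+\frac{\min\{K,1/\eta_t\}}{\alpha(G_t)}\Bigr)+51\,\alpha(G_t)\Bigr\}.
\]
\end{lemma}

We first apply it with parameters that are constant in time.

\begin{theorem}\label{t:upper}
Let $\alpha\in[1,K]$, define $L$ and $S$ by~\eqref{e:LS}, and assume $T\ge128\alpha L$. Run INF-SET with $\beta_t=\beta=\alpha/L$, $\eta_t=\eta$ and $f_t=(\varphi_\beta+8\rho)/\eta$.
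\begin{enumerate}
\item If $\sum_t\mas(G_t)\le\alpha T$, then $\eta=\sqrt{8L/(\alpha T)}$ gives
\[
\Reg_T\le\Bigl(1+\frac{\ln L+49}{2L}\Bigr)\sqrt{\frac{\alpha TL}2}+L.
\]
\item If $\sum_t\alpha(G_t)\le\alpha T$, then $\eta=\sqrt{8L/(\alpha TS)}$ gives
\[
\Reg_T\le\Bigl(1+\Ocal\Bigl(\frac{\ln(2S)}{S}\Bigr)\Bigr)\sqrt{\frac{\alpha TLS}2}.
\]
\end{enumerate}
\end{theorem}

The first part covers the symmetric case. Compared with~\cite[Theorem~2]{Alon}, it halves the leading constant and replaces $\ln K$ by $L$. The second part sharpens~\cite[Theorem~8]{Alon}, for a known value of $\alpha$.

For a general sequence $\alpha_t$, each class of rounds calls for its own potential. After normalization these potentials are ordered, so the player can move from a higher class to a lower one at no cost. Averaging the potentials along a random path gives the next result.

\begin{theorem}\label{t:uppers}
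For every sequence $\alpha_1,\dots,\alpha_T$, in both the symmetric and the directed case, there are admissible parameters for which INF-SET has regret $\Ocal(\Lambda)$.
\end{theorem}

By Fact~\ref{f:Lambda}, this bound exceeds $\sqrt{\sum_tv_t}$ by a factor of order at most $\sqrt{\ln\ln K}$. We end the section by showing that this factor is needed in the oblivious model of~\cite{EECC23}.

\begin{theorem}\label{t:obl}
For all sufficiently large $K$ there are arbitrarily long nonincreasing sequences $\alpha_1,\dots,\alpha_T$ with the following property. In the uninformed symmetric case, every player suffers
\[
\Reg_T\ge c\sqrt{(\ln\ln K)\sum_t\alpha_tL_t}
\]
against some oblivious adversary with $\alpha(G_t)\le\alpha_t$.
\end{theorem}

\section{The informed setting}\label{s:in}

We now show that seeing the graphs first does not improve the bounds above. The results of this section hold even for a player who is given the whole sequence $G_1,\dots,G_T$ at the start.

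\subsection{A general lower bound: pricing information}

A \emph{ladder} is a graph whose vertices are divided into ordered \emph{rungs}, where each vertex observes exactly its own rung and all later rungs. A disjoint union of $\alpha$ ladders has independence number $\alpha$. It is undirected if each ladder has a single rung.

The adversary sets the player a finite collection of search problems, which we call \emph{tasks}. A task $\tau$ has an integer \emph{rank} $j(\tau)$, a nonempty set $\Tcal_\tau$ of rounds in which it is \emph{active}, and a \emph{block} $A_\tau\subseteq V$. The block is divided into $m_\tau\ge2$ \emph{cells} of equal size, where $m_\tau=m_{j(\tau)}$ depends only on the rank. Let $q_{\tau,t}$ be the fraction of all actions that observe $A_\tau$ in round $t$, and put
\[
\pi_\tau=\frac{|A_\tau|}K,\qquad N_\tau=\sum_{t\in\Tcal_\tau}\frac1{q_{\tau,t}}.
\]
A fixed sequence of graphs and a collection of tasks form an \emph{$\eps$-design} if the following hold.
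\begin{enumerate}
\item[(D1)] Each $G_t$ is a disjoint union of ladders. Each block active in round $t$ lies within one rung. An action outside all active blocks observes none of them.
\item[(D2)] If two distinct tasks have intersecting blocks, then one of them has lower rank, ends before the other begins, and has its block inside a single cell of the other.
\item[(D3)] $\sum_j1/\ln m_j\le\eps^4$, where the sum is over the ranks that occur.
\item[(D4)] $\ln m_\sigma\le\eps^4N_\sigma\,q_{\tau,t}^2$ whenever $\sigma$ and $\tau$, possibly equal, are both active in round $t$.
\end{enumerate}

\begin{lemma}\label{l:price}
Let $0<\eps\le1/30$. On the graphs of an $\eps$-design, every player suffers
\[
\Reg_T\ge(1-13\eps)\sum_\tau\pi_\tau\sqrt{\tfrac12N_\tau\ln m_\tau}
\]
against some adversary.
\end{lemma}

The idea of the proof (Appendix~\ref{ap:price}) is as follows. A hidden action is drawn uniformly, and every task containing it gives its cell a small advantage. The advantage is kept just below the level at which the cell could be detected. It must therefore shrink when the player observes the block often. The adversary recovers the lost regret by adding a price to the loss of every action that observes the block.

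\subsection{The exact leading term}

\begin{theorem}\label{t:lower}
For every $\eps>0$ there is $C_\eps$ such that the following holds. Let $\alpha$ be a positive integer with $K\ge C_\eps\alpha$ and $T\ge C_\eps\alpha L$, and let $\alpha_t=\alpha$ for all $t$. Then $R^*\ge(1-\eps)\sqrt{\alpha TL/2}$ in the symmetric case, and $R^*\ge(1-\eps)\sqrt{\alpha TLS/2}$ in the directed case.
\end{theorem}

The symmetric bound uses one fixed union of cliques. In the directed case, two demands compete for the same actions: a large $N_\tau$ needs very small rungs, while a large $m_\tau$ needs large blocks. We meet both by passing groups of actions through a series of tasks with growing blocks, on a staggered schedule. Groups that have just started supply the small rungs, and groups that are about to finish supply the large ones.

Together, Theorems~\ref{t:upper} and~\ref{t:lower} give our first main result.

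\begin{corollary}\label{c:sharp}
Let $\alpha_t=\alpha$ for all $t$. As $K/\alpha\to\infty$ and $T/(\alpha L)\to\infty$, uniformly in $\alpha$,
\[
R^*=(1+o(1))\begin{cases}\sqrt{\alpha TL/2}&\text{in the symmetric case,}\\[2pt] \sqrt{\alpha TLS/2}&\text{in the directed case.}\end{cases}
\]
\end{corollary}

\subsection{Every sequence of independence numbers}

Lemma~\ref{l:price} also gives a converse to Theorem~\ref{t:uppers}. The proof (Appendix~\ref{ap:seq}) takes a dual solution of~\eqref{e:Lambda} and turns it into a design by means of Dilworth's theorem.

\begin{theorem}\label{t:seq}
For every $K$, $T$ and $\alpha_1,\dots,\alpha_T$, in both the symmetric and the directed case,
\[
c\Lambda-CK\le R^*\le C\Lambda.
\]
\end{theorem}

Since $\Lambda\ge\sqrt T$, the minimax regret is $\Theta(\Lambda)$ for all sequences once $T$ exceeds a universal multiple of $K^2$. By Fact~\ref{f:Lambda}, among all orderings of given bounds $\alpha_t$, the increasing one is then the easiest and the decreasing one is the hardest, up to constant factors.

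\section{Conclusions and Open Questions}\label{s:conc}

We found the exact leading term of the minimax regret under a bound on the independence number, and the order of the minimax regret under any sequence of such bounds. Several questions are not settled here.
\begin{enumerate}
\item Our directed lower bound uses graphs that change over time. Is the constant smaller for the worst fixed directed graph?
\item Lemma~\ref{l:price} uses a nonoblivious adversary, as the model of~\cite{Alon} permits. Do Corollary~\ref{c:sharp} and Theorem~\ref{t:seq} hold for oblivious adversaries?
\item When $K/\alpha$ stays bounded, we obtain only the order of the regret. How does the constant depend on this ratio?
\item Our guarantees hold in expectation, and the tuning uses known bounds on the graph parameters. What are the sharp constants in high probability, or without this knowledge?
\end{enumerate}

\appendix

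\section{Technical lemmas and proofs from Sections~\ref{s:prel} and~\ref{s:un}}

We write $\E_t$ for the expectation given $I_1,\dots,I_{t-1}$. Under this conditioning, $p_t$, $G_t$ and $\ell_t$ are fixed.

\subsection{Proof of Fact~\ref{f:Lambda}}

The left inequality holds because probabilities are at most one. If $\alpha_t$ is nondecreasing, then $(j_t)$ is itself a path, which gives equality.

Let $W_j=\sum_{t:\,j_t=j}v_t$. Choosing the constant path $j$ with probability proportional to $\sqrt{W_j}$ proves the right inequality. If $\alpha_t$ is nonincreasing, then $j_t$ is nondecreasing, so a path agrees with $(j_t)$ in at most one class. Let $y_j$ be the probability that this class is $j$. Then $\sum_jy_j\le1$, and the sum in~\eqref{e:Lambda} is at least $\sum_jW_j/y_j\ge(\sum_j\sqrt{W_j})^2$. \qed

\subsection{Proof of Lemma~\ref{l:graph}}

We use the Motzkin--Straus inequality~\cite{MoSt65}: in an undirected graph with independence number $\alpha$, all nonnegative weights $x_i$ satisfy
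\[
\sum_ix_i^2+2\sum_{\{i,j\}\text{ edge}}x_ix_j\ge\frac1\alpha\Bigl(\sum_ix_i\Bigr)^2.
\]
Apply it to $G$ with orientations ignored. Every edge comes from at least one arc, so for every vertex set $A$,
\begin{equation}\label{e:ms}
\sum_{i\in A}p_iq_i\ge\frac1{2\alpha}\Bigl(\sum_{i\in A}p_i\Bigr)^2.
\end{equation}
The rest is the classical majorization argument. Let $Q$ be the nondecreasing step function on $[0,1]$ that takes the value $q_i$ on an interval of length $p_i$. Put $H(u)=\int_0^u(Q(s)-s/\alpha)\,ds$. By~\eqref{e:ms}, $H\ge0$ at the endpoints of these intervals. Since $H$ is concave on each interval, $H\ge0$ everywhere.

The step function $g=h'\circ Q$ is nonpositive and nondecreasing. Convexity of $h$ and integration by parts give
\[
\sum_ip_ih(q_i)-\int_0^1h(u/\alpha)\,du\le\int_0^1g\,dH=g(1)H(1)-\int_0^1H\,dg\le0.
\]
A change of variable completes the proof. \qed

\subsection{Proof of Lemma~\ref{l:main}}\label{ap:main}

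Let $\psi(u)=e^{-u}-1+u$. We first collect the properties of the center.

\begin{lemma}\label{l:base}
For $\lambda>0$ and $b=b(\lambda)$, we have $0\le b\le\frac12$, $\frac12-b\le\lambda/24$ and $e^{\lambda b}\le1+\lambda$. Moreover, $\psi(\lambda(\ell-b))\le\min\{\lambda^2/8,\lambda\}$ for all $\ell\in[0,1]$.
\end{lemma}
\begin{proof}
The first three claims follow from $1\le\lambda/(1-e^{-\lambda})\le1+\lambda$, the identity $\frac12-b=\frac1\lambda\ln\frac{\sinh(\lambda/2)}{\lambda/2}$, and the bounds $1\le\sinh(u)/u\le e^{u^2/6}$.

The function $\ell\mapsto\psi(\lambda(\ell-b))$ is convex. Since $e^{\lambda b}(1-e^{-\lambda})=\lambda$, it takes the same value $M$ at $0$ and at $1$, so it suffices to bound $M$. As $e^{\lambda b}\ge1\ge e^{-\lambda(1-b)}$, there is a Bernoulli variable $X$ with $\E e^{-\lambda(X-b)}=1$. Then
\[
M=\E\,\psi(\lambda(X-b))=\lambda(\E X-b)=\ln\E e^{-\lambda(X-\E X)}.
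\]
The third expression is at most $\lambda$. The fourth is at most $\lambda^2/8$ by Hoeffding's lemma.
\end{proof}

For a concave function $f$ that is differentiable at $x>0$, define
\[
D_f(x,z)=\sup_{y\ge0}\bigl\{f(y)-f(x)-(y-x)(f'(x)+z)\bigr\}.
\]
Adding a differentiable concave function to $f$ cannot increase $D_f$.

\begin{lemma}\label{l:stab}
Fix an action $i$ and a round $t$ that is not skipped. Drop the indices, and write $x=p_{i,t}$ and $z=\hloss_{i,t}-\frac12$. Then
\begin{equation}\label{e:stab1}
\E_tD_f(x,z)\le\frac{\eta(1+\eta)}8\,x\min\Bigl\{\frac1q,\frac8\eta\Bigr\}+5\beta\eta x.
\end{equation}
If $\eta\le1/K$, then also $\E_tD_f(x,z)\le\frac\eta2x\sqrt{K/q}$.
\end{lemma}
\begin{proof}
Let $\lambda=\eta/q\ge\eta$, $\theta=\frac12-b$ and $O=\Ind{I_t\to i}$, so that $\eta z=-\eta\theta+\lambda(\ell-b)O$. Recall that $x\le q$. Since $\eta\theta\le1/8$, we have $e^{\eta\theta}-1\le\frac43\eta\theta\le\frac23\eta$.

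If $O=0$, then $0\le e^{-\eta z}-1\le\eta$. If $O=1$, then Lemma~\ref{l:base} gives
\[
1-\lambda\le e^{-\eta z}\le(1+\tfrac23\eta)(1+\lambda)\le1+2\lambda.
\]
Hence $\E_t(e^{-\eta z}-1)^2\le5\eta^2/q$. Also, $\xi=\beta x(e^{-\eta z}-1)$ satisfies $\xi\le2\beta\eta\le1/2$.

We have $\varphi_\beta(y)=y\ln(1+\frac1{\beta y})+\frac1\beta\ln(1+\beta y)$, so $\sup_y\{\varphi_\beta(y)-sy\}=-\frac1\beta\ln(1-e^{-s})$ for $s>0$. Use this at $s=\varphi_\beta'(x)$ and at $s=\varphi_\beta'(x)+\eta z$, which is positive because $\xi<1$. Since $-\ln(1-\xi)\le\xi+\xi^2$, admissibility gives
\begin{equation}\label{e:be}
\eta D_f(x,z)\le\eta D_{\varphi_\beta/\eta}(x,z)=\eta xz-\frac{\ln(1-\xi)}\beta\le x\,\psi(\eta z)+\beta x^2(e^{-\eta z}-1)^2.
\end{equation}
The last term has expectation at most $5\beta\eta^2x$.

For the other term, put $M=\eta\min\{\lambda/8,1\}$. By Lemma~\ref{l:base}, $q\,\psi(\lambda(\ell-b))\le M$ and $\eta\theta\le M/2$. We use the identity $\psi(u+v)=e^{-u}\psi(v)+\psi(u)+v(1-e^{-u})$ and the inequality $\psi(-s)\le s(e^s-1)$ to obtain
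\begin{align*}
\E_t\psi(\eta z)&=e^{\eta\theta}q\,\psi(\lambda(\ell-b))+\psi(-\eta\theta)+\eta(b-\ell)(e^{\eta\theta}-1)\\
&\le e^{\eta\theta}M+\eta(\theta+b)(e^{\eta\theta}-1)\\
&\le(1+\tfrac23\eta)M+\tfrac13\eta M.
\end{align*}
Substituting into~\eqref{e:be} proves~\eqref{e:stab1}.

Now suppose that $\eta\le1/K$. Let $s=4/(\eta\sqrt{Kx})$ be the derivative of $8\rho/\eta$ at $x$. We have
\[
-\eta z\le\eta/2+\ln(1+\lambda)\le2\sqrt\lambda\le2/\sqrt{Kx},
\]
so $z\ge-s/2$. Direct maximization gives $D_{8\rho/\eta}(x,z)=xz^2/(s+z)\le\frac\eta2x\sqrt{Kx}\,z^2$. The second claim follows from $\E_tz^2=(\ell-\frac12)^2+(\ell-b)^2(\frac1q-1)\le\frac1q$ and $x\le q$.
\end{proof}

We can now prove Lemma~\ref{l:main}. Let $z_{i,t}=\hloss_{i,t}-\frac12$, $Z_t=\sum_{s\le t}z_s$, and $\Psi_t(Z)=\max_p\sum_i(f_t(p_i)-p_iZ_i)$. The maximizer for $Z_{t-1}$ is $p_t$. Its coordinates are positive because $f_t'(0+)=\infty$, so $f_t'(p_{i,t})-Z_{i,t-1}$ does not depend on $i$. Therefore
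\[
\langle p_t,z_t\rangle+\Psi_t(Z_t)-\Psi_t(Z_{t-1})\le\sum_iD_{f_t}(p_{i,t},z_{i,t}).
\]
We also have $\Psi_{t+1}\le\Psi_t$, $\Psi_1(0)=Kf_1(1/K)$, and $\Psi_T(Z_T)\ge-Z_{k,T}$ for each $k$. Summing over $t$,
\[
\sum_t\bigl(\langle p_t,z_t\rangle-z_{k,t}\bigr)\le Kf_1(1/K)+\sum_t\sum_iD_{f_t}(p_{i,t},z_{i,t}).
\]
A skipped round contributes zero to both sums and at most one to the regret. In the other rounds $\E_t\hloss_{i,t}=\ell_{i,t}$. It remains to sum the bounds of Lemma~\ref{l:stab} over $i$.

By~\cite[Lemma~10]{Alon}, every distribution $p$ on a directed graph $G$ satisfies $\sum_ip_i/q_i\le\mas(G)$. With~\eqref{e:stab1}, this gives the first expression in $\Gamma_t$.

For the second, let $\gamma=\max\{\eta,1/K\}$ and
\[
h(q)=\frac{1+16\sqrt{\gamma/q}}{q+\gamma}.
\]
This function is convex and decreasing, being a product of two positive functions with these properties. For $q\ge\gamma$ we have $h(q)\ge1/q$. For $q<\gamma$ we have $h(q)\ge8/\sqrt{\gamma q}$, which is at least $8/\eta$ if $\gamma=\eta$ and equals $8\sqrt{K/q}$ if $\gamma=1/K$. In each case Lemma~\ref{l:stab} yields
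\[
\E_tD_f(x,z)\le\frac{\eta(1+\eta)}8\,x\,h(q)+5\beta\eta x.
\]
Now apply Lemma~\ref{l:graph}, noting that $\int_0^{1/a}h\le\ln(1+\frac1{a\gamma})+16\pi$ and $16\pi<51$. \qed

\subsection{Proof of Theorem~\ref{t:upper}}

We have $S\ge1$, so in both parts $\eta\le1/(4\alpha)$ and no round is skipped. Note that
\begin{equation}\label{e:diam}
K\varphi_\beta(1/K)\le\ln(1+K/\beta)+1\qquad\text{and}\qquad K\rho(1/K)=1.
\end{equation}
Since $\ln(1+KL/\alpha)\le L+\ln L$, Lemma~\ref{l:main} gives
\[
\Reg_T\le\frac{L+\ln L+9}\eta+\frac{\eta(1+\eta)}8\sum_t\E[\Gamma_t]+\frac{5\eta\alpha T}L.
\]
In the first part, $\sum_t\Gamma_t\le\alpha T$ and $L/\eta=\eta\alpha T/8=\frac12\sqrt{\alpha TL/2}$. Substitution gives the claim.

In the second part, $1+1/(\alpha\eta)\le\sqrt{TS/(\alpha L)}$ and $\ln(1+K/\alpha)\le L$. For $x>0$, the map $a\mapsto a\ln(1+x/a)$ is concave and increasing. Jensen's inequality thus gives
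\[
\sum_t\Gamma_t\le\alpha T\bigl(S+\tfrac12\ln S+51\bigr).
\]
The claim follows from $L/\eta=\eta\alpha TS/8=\frac12\sqrt{\alpha TLS/2}$, together with $S\le L$ and $\eta\le\sqrt8\,e^{-S}$. \qed

\subsection{Proof of Theorem~\ref{t:uppers}}

For each class $j$, let $\beta(j)=Ke^{-2^j}$ and
\[
F_j=2^{-j}(\varphi_{\beta(j)}-2\rho)+10\rho=2^{-j}(\varphi_{\beta(j)}+8\rho)+10(1-2^{-j})\rho.
\]
By~\eqref{e:diam}, $KF_j(1/K)\le11$.

We claim that $F_j$ is pointwise nondecreasing in $j$. Fix $x>0$, and let $g(s)=\ln(1+\frac{e^s}{Kx})-\frac1{\sqrt{Kx}}$. This function is convex, and $g(0)\le0$ because $\ln(1+y)\le\sqrt y$. Hence $g(s)/s$ is nondecreasing for $s>0$. The claim follows from $F_j'(x)=g(2^j)/2^j+10\rho'(x)$ and $F_j(0)=0$.

Take an optimal random path in~\eqref{e:Lambda}, let $y_t=\Pr(J_t=j_t)$, and set
\[
f_t=\Lambda\,\E[F_{J_t}],\qquad\beta_t=\beta(j_t)\le\alpha_t,\qquad\eta_t=\frac{2^{j_t}}{\Lambda y_t}\le\frac{2L_t}{\Lambda y_t}.
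\]
These parameters are admissible. In Lemma~\ref{l:main}, a skipped round contributes $1\le4\eta_t\alpha_t$. Any other round contributes $\Ocal(\eta_t\alpha_t)$ in the symmetric case and $\Ocal(\eta_t\alpha_tL_t)$ in the directed case. The regret is therefore at most $11\Lambda+C\sum_tv_t/(\Lambda y_t)=\Ocal(\Lambda)$. \qed

\subsection{Proof of Theorem~\ref{t:obl}}

Use consecutive stages $j=3,\dots,\lfloor\log_2\ln K\rfloor-1$. In stage $j$ the bound on the independence number is $d_j=\lfloor Ke^{-2^j}\rfloor\ge2$, so $L_t\le2^j+2$. The stage lasts $T_j=d_jn_j$ rounds. Choose the integers $n_j\ge2^j$ so that the numbers $2^jd_jT_j$ are all within a factor of two. They can be taken arbitrarily large.

In each round of stage $j$, give the actions independent uniform colors out of $d_j$ colors, and let $G_t$ be the union of the cliques on the color classes. Under $\Pr_0$ all losses are independent fair bits. Under $\Pr_k$ the loss of action $k$ in stage $j$ instead has mean $\frac12-a_j$, where $a_j^2=2^j/(32n_j)$.

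Let $E_{k,j}$ be the event that $j$ is the first stage $i$ in which $k$ is played at least $n_i$ times. Let $w$ be the likelihood ratio of $\Pr_k$ to $\Pr_0$ on the player's history. Stop it as soon as $k$ has been played $n_i$ times within some stage $i$, and at the latest when stage $j$ ends.

Under $\Pr_0$, observing $k$ in stage $i$ multiplies $w^2$ by $1+4a_i^2$ in expectation. The player is uninformed, so given the past and $I_t$, this happens with probability at most $\Ind{I_t=k}+1/d_i$. Up to the stopping time, these bounds sum to at most $2n_i$ in stage $i$. Hence
\[
\E_0w^2\le\exp\Bigl(\sum_{i\le j}8a_i^2n_i\Bigr)\le e^{2^{j-1}}.
\]
At most $d_j$ of the events $E_{1,j},\dots,E_{K,j}$ occur together. By the Cauchy--Schwarz inequality,
\[
\frac1K\sum_k\Pr_k(E_{k,j})\le\sqrt{e^{2^{j-1}}d_j/K}\le e^{-2^{j-2}}.
\]
These bounds sum over $j$ to less than $1/4$. So there is an action $k$ that, with $\Pr_k$-probability at least $3/4$, is played fewer than $n_j\le T_j/2$ times in every stage. The expected regret against $k$ is at least
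\[
\frac38\sum_ja_jT_j=\frac38\sum_j\sqrt{2^jd_jT_j/32}\ge c\sqrt{(\ln\ln K)\sum_t\alpha_tL_t}.
\]
By averaging, some fixed sequence of graphs and losses achieves this bound. \qed

\section{Technical lemmas and proofs from Section~\ref{s:in}}

Two reductions are used throughout. First, the adversary may randomize, since by averaging some value of its random seed does at least as well. Second, a construction may use fewer than $K$ actions. We can then add copies of one action, with the same losses and neighbors, all observing each other and the original. This preserves the regret, the independence numbers, and symmetry.

\subsection{Proof of Lemma~\ref{l:price}}\label{ap:price}

Put $B_\tau=\frac{1-3\eps}2\ln m_\tau$ and $U=\sum_\tau\pi_\tau\sqrt{B_\tau N_\tau}$. For $t\in\Tcal_\tau$, let $O_{\tau,t}$ indicate that $I_t$ observes $A_\tau$.

\paragraph{Advantages.}
Fix a task, drop its index, and number its rounds $r=1,\dots,R$. Starting from $B_1=B$, define
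\[
n_r=\eps^2N+\sum_{s=r}^R\frac1{q_s},\qquad a_r=\frac1{q_r}\sqrt{\frac{B_r}{n_r}},\qquad B_{r+1}=B_r-O_ra_r^2.
\]
The advantage $a_r$ depends only on earlier actions. By (D4), $x_r=1/(q_r^2n_r)$ is at most $\eps^2$. We have $B_{r+1}=B_r(1-O_rx_r)>0$ and $n_{r+1}=n_r(1-q_rx_r)$. In particular,
\begin{equation}\label{e:budget}
\sum_rO_ra_r^2\le B,\qquad a_r\le\bar a_r:=\frac1{\eps q_r}\sqrt{\frac BN},\qquad\sum_r\bar a_r=\frac{\sqrt{BN}}\eps.
\end{equation}
Let $\Phi_r=\sqrt{B_rn_r}$ and $\zeta_r=(q_r+O_r)x_r\le2\eps^2$. Then $\sqrt{1-\zeta_r}\le\Phi_{r+1}/\Phi_r\le1-\zeta_r/2$. Since $1-\sqrt{1-\zeta}\le\zeta/(2-\zeta)$, we obtain
\[
(1-\eps^2)(\Phi_r-\Phi_{r+1})\le\frac{\Phi_r\zeta_r}2=\frac{a_r}2\Bigl(1+\frac{O_r}{q_r}\Bigr)\le\Phi_r-\Phi_{r+1}.
\]
Moreover, $\Phi_1=\sqrt{(1+\eps^2)BN}$ and $\Phi_{R+1}\le\eps\sqrt{BN}$. Thus, for every sequence of actions,
\begin{equation}\label{e:pay}
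(1-2\eps)\sqrt{BN}\le\sum_r\frac{a_r}2\Bigl(1+\frac{O_r}{q_r}\Bigr)\le2\sqrt{BN}.
\end{equation}

\paragraph{Prices.}
The price of action $i$ in round $t$ is
\[
c_{i,t}=\sum_{\tau\text{ active},\ i\to A_\tau}\frac{\pi_\tau a_{\tau,t}}{2q_{\tau,t}}.
\]
By (D1), it vanishes outside the active blocks and takes a common value $c_{\tau,t}$ on each active block. These blocks are disjoint by (D2). Averaging the price over all actions therefore gives
\begin{equation}\label{e:avg}
\sum_{\tau\text{ active}}\pi_\tau c_{\tau,t}=\frac12\sum_{\tau\text{ active}}\pi_\tau a_{\tau,t}.
\end{equation}
Replacing $a$ by $\bar a$ defines deterministic upper bounds $\bar c$, which satisfy the same identity.

Let $q_*$ be the smallest $q_{\tau,t}$ among the tasks active in round $t$. By (D4), $\bar a_{\tau,t}\le\eps q_*/q_{\tau,t}\le\eps$. Let $s_1<s_2<\cdots$ be the values of $q_{\tau,t}$ within one ladder, and let $s_0=0$. The blocks with value $s_l$ have total mass $\sum\pi_\tau\le s_l-s_{l-1}$. Hence
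\[
c_{i,t}\le\frac{\eps q_*}2\sum_l\frac{s_l-s_{l-1}}{s_l^2}\le\frac{\eps q_*}2\cdot\frac2{s_1}\le\eps.
\]

\paragraph{Losses.}
Under $\Pr_0$, the actions in a cell of an active task $\tau$ share one Bernoulli loss with mean $\frac12+c_{\tau,t}$. These losses are independent across cells, given the past. All other actions have loss $\frac12$. Under $\Pr_k$, the mean of the active cell containing $k$, if there is one, is reduced by $a_{\tau,t}$. All means lie in $[\frac12-\eps,\frac12+\eps]$.

For $A\subseteq V$, let $\Pr_A$ be the average of $\Pr_k$ over $k\in A$. The \emph{history} consists of the player's random seed, actions and observations. Distances below are total variation distances between laws of the history. Let $\delta_j=3/(\eps^2\ln m_j)$ and $\delta=\sum_j\delta_j$, so that $\delta\le3\eps^2$ by (D3).

\begin{lemma}\label{l:one}
Fix a task $\tau$ of rank $j$ with $m$ cells. For a cell $C$, let $\Pr'_C$ be the law that differs from $\Pr_0$ only in giving $C$ its advantage during $\tau$. Then $\frac1m\sum_C\Pr'_C$ is within distance $\delta_j$ of $\Pr_0$. Also, $\frac1m\sum_C\Pr'_C(I_t\in C)\le\delta_j$ for every $t$.
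\end{lemma}
\begin{proof}
Let $w_C$ be the likelihood ratio process of $\Pr'_C$ with respect to $\Pr_0$. It changes only in rounds with $O_{\tau,t}=1$. Consider such a round, with advantage $a$. All means $u$ satisfy $u(1-u)\ge(1-4\eps^2)/4$. Under $\Pr'_C$, the conditional mean of the increment of $\ln w_C$ is a Bernoulli relative entropy, and is at most $2a^2/(1-4\eps^2)$. The two possible increments differ by at most $4a/(1-4\eps^2)$, so the conditional variance is at most $5a^2$.

By~\eqref{e:budget}, the conditional means sum to at most $(1-2\eps)\ln m$, and the conditional variances to at most $\frac52\ln m$. Let $E_C$ be the event that $w_C$ ever exceeds $m^{1-\eps}$. Kolmogorov's maximal inequality for martingales gives
\[
\Pr'_C(E_C)\le\frac5{2\eps^2\ln m}.
\]
Since $\Pr'_C(I_t\in C)\le\Pr'_C(E_C)+m^{1-\eps}\,\Pr_0(I_t\in C)$, the average in the second claim is at most $5/(2\eps^2\ln m)+m^{-\eps}\le\delta_j$.

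Let $\tilde w_C$ be $w_C$ stopped when it first exceeds $m^{1-\eps}$. One step at most doubles $w_C$, so $\tilde w_C\le2m^{1-\eps}$. Under $\Pr_0$, the processes $\tilde w_C$ are martingales with mean one. They are uncorrelated, because the cells have conditionally independent losses. At time $T$ their average thus has variance at most $2m^{-\eps}$. By optional stopping,
\[
\E_0|w_C-\tilde w_C|\le\E_0\bigl[(w_C+\tilde w_C)\Ind{E_C}\bigr]=2\,\Pr'_C(E_C).
\]
The distance in the first claim is therefore
\[
\frac12\,\E_0\Bigl|\frac1m\sum_Cw_C-1\Bigr|\le m^{-\eps/2}+\frac5{2\eps^2\ln m}\le\delta_j,
\]
where we used $m^{-\eps/2}\le2/(\eps\ln m)$.
\end{proof}

\begin{lemma}\label{l:many}
The laws $\Pr_V$ and $\Pr_0$ are within distance $\delta$. For each task $\tau$, the same holds for $\Pr_{A_\tau}$ and $\Pr_0$ up to the end of $\tau$. Also, $\frac1{m_\tau}\sum_C\Pr_C(I_t\in C)\le\delta$ for $t\in\Tcal_\tau$, where $C$ ranges over the cells of $\tau$.
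\end{lemma}
\begin{proof}
We prove the claims about $\tau$ by induction on its rank $j$, with $\sum_{i\le j}\delta_i$ in place of $\delta$. Fix a cell $C$ of $\tau$. Group its actions by the last task before $\tau$ whose block contains them. By (D2), each group is the entire block $A_\sigma$ of a task of lower rank. There may also be one group of actions that belong to no earlier task.

Before $\tau$ begins, this extra group induces the law $\Pr_0$. For a group $A_\sigma$, the induction hypothesis applies up to the end of $\sigma$. From then until $\tau$ begins, the transition probabilities are those of $\Pr_0$, so the distance does not grow. By convexity, $\Pr_C$ and $\Pr_0$ are within distance $\sum_{i<j}\delta_i$ before $\tau$ begins.

Up to that time, $\Pr'_C$ equals $\Pr_0$. From then until $\tau$ ends, $\Pr'_C$ has the same transition probabilities as $\Pr_C$. So $\Pr_C$ and $\Pr'_C$ are within distance $\sum_{i<j}\delta_i$ up to the end of $\tau$, and Lemma~\ref{l:one} completes the induction.

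The claim about $\Pr_V$ follows in the same way, by grouping all actions according to their last task.
\end{proof}

\paragraph{The regret.}
Let
\[
X=\sum_tc_{I_t,t}=\sum_\tau\pi_\tau\sum_{t\in\Tcal_\tau}\frac{a_{\tau,t}O_{\tau,t}}{2q_{\tau,t}},\qquad
Y_\tau=\sum_{t\in\Tcal_\tau}(a_{\tau,t}-c_{\tau,t}).
\]
The expected regret against $k$ under $\Pr_k$, averaged over $k\in V$, equals
\begin{equation}\label{e:dec}
\E_VX+\sum_\tau\pi_\tau\E_{A_\tau}Y_\tau-\sum_\tau\pi_\tau\sum_{t\in\Tcal_\tau}\frac1{m_\tau}\sum_C\E_C\bigl[a_{\tau,t}\Ind{I_t\in C}\bigr].
\end{equation}
By~\eqref{e:budget} and Lemma~\ref{l:many}, the subtracted term is at most $\delta U/\eps$.

By~\eqref{e:pay}, $0\le X\le2U$. The variable $Y_\tau$ is determined by the end of $\tau$, and lies in a fixed interval of length $\sum_{t\in\Tcal_\tau}(\bar a_{\tau,t}+\bar c_{\tau,t})$. By~\eqref{e:budget} and~\eqref{e:avg}, these lengths, weighted by $\pi_\tau$, sum to $3U/(2\eps)$. By Lemma~\ref{l:many}, replacing $\E_V$ and $\E_{A_\tau}$ by $\E_0$ in~\eqref{e:dec} therefore costs at most $\delta U(2+\frac3{2\eps})$.

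Finally,~\eqref{e:avg} and~\eqref{e:pay} show that, for every sequence of actions,
\[
X+\sum_\tau\pi_\tau Y_\tau=\sum_\tau\pi_\tau\sum_{t\in\Tcal_\tau}\frac{a_{\tau,t}}2\Bigl(1+\frac{O_{\tau,t}}{q_{\tau,t}}\Bigr)\ge(1-2\eps)U.
\]
Since $\delta\le3\eps^2$, the quantity~\eqref{e:dec} is at least $(1-10\eps)U$. Some $k$ attains this average, and $(1-10\eps)\sqrt{1-3\eps}\ge1-13\eps$. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

It suffices to prove the bounds with $1-\Ocal(\eps)$ in place of $1-\eps$, for $\eps\le1/30$. By choosing $C_\eps$, we may assume that $L$, $S$ and $T/(\alpha L)$ are sufficiently large in terms of $\eps$.

\paragraph{The symmetric case.}
Use $\alpha$ disjoint cliques of size $m=\lfloor K/\alpha\rfloor$. Each clique is the block of one task, which has rank one and singleton cells and is always active. Then $q_{\tau,t}=1/\alpha$ and $N_\tau=\alpha T$. This is an $\eps$-design as soon as $\ln m\ge\eps^{-4}$ and $T\ge\eps^{-4}\alpha\ln m$. Since $\ln m\ge L-2$, Lemma~\ref{l:price} gives the claim.

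\paragraph{The directed case.}
Let $n=\lceil1/\eps\rceil$ and $M=n^2$. Let $m$ and $d$ be the largest powers of two not exceeding $e^{L/(n+2)}$ and $e^{S/(n+2)}$, respectively. Then $d$ divides $m$ and, for large $L$ and $S$,
\begin{equation}\label{e:md}
\alpha Mm^{n+1}\le K,\qquad n\ln m\ge(1-3\eps)L,\qquad n\ln(d/3)\ge(1-3\eps)S.
\end{equation}
We use $\alpha$ identical components. Each consists of $M$ groups of $m^{n+1}$ consecutively numbered actions.

Let $T'$ be the largest multiple of $d^n$ not exceeding $T/(M+n)$. As $d^n\le\sqrt T$, we have $MT'\ge(1-2\eps)T$ for large $T$. Play $M+n-1$ phases of $T'$ rounds each. Any remaining rounds use the complete graph and have no active task.

For $j=1,\dots,n$, group $g$ is at \emph{stage} $j$ during phase $g+j-1$. At that stage it is cut into consecutive blocks of length $m^j$, each with $m$ consecutive cells. Every block carries a task of rank $j$. The group is also cut into $d^{n+1-j}$ equal consecutive \emph{segments}, each a union of blocks. In round $s$ of the phase, the active blocks are those in segments $s+1,\dots,s+d$, counted modulo $d^{n+1-j}$.

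In each round, every component is one ladder. Its first rungs are the $d$ active segments of the group at stage $1$, in the order just listed. Those of the group at stage $2$ come next, and so on, omitting unoccupied stages. The last rung holds all other actions of the component.

Conditions (D1) and (D2) hold by construction, and (D3) reads $n/\ln m\le\eps^4$, which is true for large $L$. A segment at stage $j$ contains a fraction $u_j=1/(\alpha Md^{n+1-j})$ of the actions in use. When it is the $i$th active segment of its group, its tasks satisfy
\[
u_1\le q_{\tau,t}\le iu_j+d(u_1+\dots+u_{j-1})\le(i+2)u_j.
\]
It takes each position $i$ exactly $T'/d^{n+1-j}=\alpha MT'u_j$ times. Thus
\[
N_\tau\ge\alpha MT'\sum_{i=1}^d\frac1{i+2}\ge(1-2\eps)\,\alpha T\ln(d/3).
\]
Condition (D4) now holds for large $S$, because $\alpha L/T\le e^{-2S}$ gives
\[
\frac{\ln m}{N_\tau u_1^2}\le2M^2d^{2n}\,\frac{\alpha L}T\le2M^2e^{-4S/(n+2)}.
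\]
Every action belongs to exactly $n$ tasks, so $\sum_\tau\pi_\tau=n$. By Lemma~\ref{l:price} and~\eqref{e:md},
\[
R^*\ge(1-13\eps)\,n\sqrt{\tfrac12(1-2\eps)\,\alpha T\ln(d/3)\ln m}\ge(1-\Ocal(\eps))\sqrt{\alpha TLS/2},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{t:seq}}\label{ap:seq}

The upper bound is Theorem~\ref{t:uppers}. For the lower bound, let $\eps=1/30$ and $m_j=2^{2^{j-4}}$, so that $m_{j+1}=m_j^2$. Fix a constant $j_0\ge4$ such that
\begin{equation}\label{e:j0}
\sum_{j\ge j_0}\frac1{\ln m_j}\le\eps^4\qquad\text{and}\qquad2^{j+2}\le\eps^2m_j\quad\text{for all }j\ge j_0.
\end{equation}
If $K$ is below any given constant, then $\Lambda=\Ocal(\sqrt T)$. In that case the classical $\Omega(\sqrt T)$ bound for two experts, with complete graphs, suffices. We therefore assume that $K$ is large.

\paragraph{Dual weights.}
Let $y_t=\Pr(J_t=j_t)$ at an optimum of~\eqref{e:Lambda}, and put $\mu_t=v_t/(\Lambda y_t)^2$. Moving probability toward any single path $J$ cannot decrease $\sum_tv_t/y_t$. Differentiating gives $\sum_{t:\,J_t=j_t}v_t/y_t^2\le\Lambda^2$. Hence
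\begin{equation}\label{e:dual}
\sum_t\sqrt{\mu_tv_t}=\Lambda,\qquad\text{and}\qquad\sum_{t\in A}\mu_t\le1\ \text{ whenever $j_t$ is nonincreasing on $A$.}
\end{equation}
For a set $A$ of rounds, call $\sum_{t\in A}\mu_t$ its \emph{mass} and $\sum_{t\in A}\sqrt{\mu_tv_t}$ its \emph{value}. Each class has mass at most one.

We split the rounds into three sets. For each set we show that $R^*$ is at least $c$ times its value, minus $CK$. In rounds outside the set under consideration, the adversary uses complete graphs and constant losses.

\paragraph{Rounds with $\alpha_t=1$.}
Suppose there are $T_1$ of these. By Cauchy--Schwarz, their value is at most $\sqrt{T_1\ln(eK)}$ in the symmetric case and $\sqrt{T_1}\ln(eK)$ in the directed case. If $T_1<K$, this is $\Ocal(K)$. Otherwise Theorem~\ref{t:lower} applies with $\alpha=1$, and $S\ge L/3$.

\paragraph{Rounds with $\alpha_t\ge2$ and $j_t<j_0$.}
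Suppose there are $T_2$ of these. Their mass is at most $j_0$, so their value is $\Ocal(\sqrt{KT_2})$. All of them allow the edgeless graph on $K_2=\lfloor Ke^{-2^{j_0}}\rfloor\ge2$ actions. By~\cite[Theorem~5.1]{ACFS02}, the minimax regret of this bandit problem is at least $\frac1{20}\min\{\sqrt{K_2T_2},T_2\}\ge\frac1{20}(\sqrt{K_2T_2}-K)$.

\paragraph{The remaining rounds: forming batches.}
A remaining round of class $j$ satisfies
\[
K/\alpha_t\ge e^{2^{j-1}-1}\ge m_j^8\qquad\text{and}\qquad v_t\le4^j\alpha_t.
\]
Let $\alpha'_t$ be the power of two with $\alpha_t/2\le\alpha'_t<\alpha_t$.

Discard the rounds of class $j$ with $\mu_t>2^{-j}$. There are at most $2^j$ of them, each of value at most $2^j\sqrt K/m_j^4$. Cut the other rounds of the class, in time order, into \emph{batches}, closing a batch once its mass reaches $2^{-j}$. There are at most $2^j+1$ batches. Each has mass at most $2^{1-j}$, and all but the last have mass at least $2^{-j}$.

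For a batch $\Bcal$, let $W(\Bcal)=\sum_{t\in\Bcal}\alpha'_t$. Discard $\Bcal$ if $W(\Bcal)<K^2/m_j^{12}$. By Cauchy--Schwarz, its value is then at most $2^{1+j/2}K/m_j^6$. Summing over $j$, the total discarded value is $\Ocal(K)$. We may assume that some batch is left.

\paragraph{Assigning actions to batches.}
Write $\Bcal\prec\Bcal'$ if $\Bcal$ has lower class than $\Bcal'$ and ends before $\Bcal'$ begins. This is a partial order. Give each batch of class $j$ the weight $2^{-j}$. We claim that every antichain has weight at most $2$.

Remove from the antichain its first and last batch of each class. This removes weight at most $2\sum_{j\ge j_0}2^{-j}\le1$. For classes $j<j'$, the first batch of class $j$ ends after the last batch of class $j'$ begins, since the two are incomparable. So all surviving rounds of class $j'$ precede all surviving rounds of class $j$. By~\eqref{e:dual}, the surviving rounds have mass at most one. Each surviving batch has mass at least its weight, which proves the claim.

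Let $j_1$ be the largest class of a batch. Replace each batch of class $j$ by $2^{j_1-j}$ mutually incomparable copies. Dilworth's theorem states that a finite partial order whose antichains have size at most $w$ can be partitioned into at most $w$ chains. We obtain at most $2^{j_1+1}$ chains.

Use $K'$ actions, where $K'$ is the power of two in $(K/2,K]$. Cut them into $2^{j_1+1}$ equal intervals, and give each chain its own interval. By~\eqref{e:j0} and $K\ge m_{j_1}^8$, the interval length is a multiple of $m_{j_1}^2$. A batch of class $j$ receives the intervals of its copies, which make up a fraction $2^{-j-1}$ of the actions.

Cut these intervals into consecutive blocks of length $m_j^2$, each with $m_j$ consecutive cells. Every block carries a task of rank $j$ that is active in all rounds of the batch. Condition (D2) follows from the definition of $\prec$ and from $m_j^2=m_{j+1}$. Condition (D3) follows from~\eqref{e:j0}.

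\paragraph{The graphs.}
Fix a batch $\Bcal$ of class $j$, and write $W=W(\Bcal)$. Let $d=1$ in the symmetric case and $d=m_j$ in the directed case. The number of blocks of the batch is a power of two, and is at least $2^{-j-2}\alpha_tm_j^6\ge d\alpha'_t$ for every $t\in\Bcal$. Divide the blocks into $d$ equal \emph{layers}, fixed throughout the batch.

In round $t\in\Bcal$, order the layers by one of the $d$ cyclic shifts. Form $\alpha'_t$ ladders, each taking an equal share of the blocks of the $i$th layer as its $i$th rung. All other actions form one separate clique. The independence number is $\alpha'_t+1\le\alpha_t$, condition (D1) holds, and the graph is undirected if $d=1$. A task in the $i$th layer has
\[
\frac1{q_{\tau,t}}=\frac{2^{j+1}d\alpha'_t}i\le\frac{2^{j+1}K}{m_j^7}.
\]

Choose the shifts greedily: round $t$ adds load $\alpha'_t$ to a shift whose current load is smallest. The final loads differ by at most $K/m_j^8$, which is at most $W/(2d)$. So every shift receives load at least $W/(2d)$, and
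\[
N_\tau\ge2^jW\sum_{i=1}^d\frac1i.
\]
Since $\ln m_j\le2^j$ and $W\ge K^2/m_j^{12}$, any tasks $\sigma,\tau$ of the batch satisfy
\[
\frac{\ln m_j}{N_\sigma q_{\tau,t}^2}\le\frac{4^{j+1}}{m_j^2}\le\eps^4.
\]
Each round belongs to at most one batch, so this proves (D4).

We have built an $\eps$-design. The tasks of $\Bcal$ contribute to the sum in Lemma~\ref{l:price} at least
\[
2^{-j-1}\sqrt{2^{j-1}W\,(\ln m_j)\sum_{i=1}^d\frac1i}\ \ge\ c\sqrt{2^{1-j}\sum_{t\in\Bcal}v_t}\ \ge\ c\sum_{t\in\Bcal}\sqrt{\mu_tv_t}.
\]
The first step uses $\ln m_j\ge L_t/24$ and, in the directed case, $\sum_{i\le d}1/i\ge\ln m_j$. The second is Cauchy--Schwarz. Summing over the batches proves the required bound for the third set of rounds. By~\eqref{e:dual}, one of the three sets has value at least $\Lambda/3$, and the theorem follows. \qed

\end{document}
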